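# Strong Algebraic Duality via Minimal Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the strong duality theorem of Luc and Volle. The theorem states that an optimization problem and its algebraic Lagrangian dual have the same value, and that the dual value is attained, provided the value function is convex and the cone generated by its domain is a linear subspace. The proof takes a minimal convex minorant of the normalized value function among those vanishing at the origin. Comparison with its dilations shows that this minorant is positively homogeneous, and comparison with its translations shows that it is additive on that subspace. Only Zorn's lemma and the existence of a complement to a linear subspace are assumed. No separation theorem, Hahn–Banach theorem or directional derivative is used.

**Keywords** Strong duality · Algebraic constraint qualification · Minimal convex function · Hahn–Banach theorem

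**Mathematics Subject Classification** 90C25 · 90C48 · 46A22

## 1 Preliminaries

Throughout, $Y$ is a real vector space and $Y'$ is the space of all linear functionals on it. We write $\overline{\mathbb R}:=\mathbb R\cup\{\pm\infty\}$ and $\mathbb R_+:=[0,+\infty)$. As in [3], a sum containing the term $+\infty$ equals $+\infty$, even if the other term is $-\infty$. A function $h:Y\to\overline{\mathbb R}$ is convex when

$$h(ty+(1-t)z)\le t\,h(y)+(1-t)\,h(z)\qquad\text{for all } y,z\in Y,\ t\in(0,1).\tag{1}$$

Its domain $\operatorname{dom}h:=\{y\in Y:h(y)<+\infty\}$ is then convex. Functions are ordered pointwise.

Two standard facts are taken for granted. The first is Zorn's lemma: a nonempty partially ordered set in which every nonempty chain has a lower bound contains a minimal element. The second is that every linear subspace of a vector space has an algebraic complement.

The next lemma carries the whole argument.

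**Lemma 1** *Let $h:Y\to\overline{\mathbb R}$ be convex with $h(0)=0$, and assume that $W:=\mathbb R_+\operatorname{dom}h$ is a linear subspace. Then $\psi\le h$ for some $\psi\in Y'$.*

*Proof* Consider the set of convex functions $g:Y\to\overline{\mathbb R}$ with $g\le h$ and $g(0)=0$. It contains $h$. It also contains the pointwise infimum $g$ of any nonempty chain in it. Indeed, given real numbers $r>g(y)$ and $s>g(z)$, a single member of the chain is less than $r$ at $y$ and less than $s$ at $z$. Hence $g(ty+(1-t)z)\le tr+(1-t)s$, which yields (1) for $g$. By Zorn's lemma the set has a minimal element $p$. Thus

$$q\text{ convex},\quad q(0)=0,\quad q\le p\qquad\Longrightarrow\qquad q=p.\tag{2}$$

*Dilations.* For $t\in(0,1)$, the function
$$q(y):=p(ty)/t$$
is convex and vanishes at $0$, and $q\le p$ by (1) with $z=0$. By (2), $p(ty)=tp(y)$ for all $y$. Replacing $y$ by $y/t$ extends this equality to all $t>0$. Consequently,

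$$p(y+z)=2p\Big(\frac{y+z}{2}\Big)\le p(y)+p(z)\qquad\text{for all }y,z\in Y.\tag{3}$$

Since $p\le h$, homogeneity gives $p<+\infty$ on $W$. For $z\in W$ we have $-z\in W$ and $0\le p(z)+p(-z)$, so $p(z)$ is a real number.

*Translations.* For $z\in W$, the function
$$q(y):=p(y+z)-p(z)$$
is convex and vanishes at $0$, and $q\le p$ by (3). By (2), $p(y+z)=p(y)+p(z)$ for all $y$.

On $W$, the function $p$ is therefore real valued, additive and positively homogeneous, hence linear. Let $\psi\in Y'$ agree with $p$ on $W$ and vanish on a complement of $W$. Then $\psi\le h$ on $W$, while $h=+\infty$ outside $W$. □

The subspace hypothesis serves to make $p$ finite on $W$. The existence and homogeneity of $p$ do not depend on it, because the value $-\infty$ is allowed.

*Example 1* On $Y=\mathbb R$, let $h(y)=-\sqrt y$ for $y\ge0$ and $h(y)=+\infty$ for $y<0$. Here $W=\mathbb R_+$ is not a subspace, and $h$ has no linear minorant. For $y>0$ we have $p(y)\le h(ty)/t$ for all $t>0$, so $p(y)=-\infty$. Then (3) forces $p(y)=+\infty$ for $y<0$.

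The purpose of this note is to prove the main theorem of Luc and Volle [3, Theorem 1], under its original hypotheses, by means of Lemma 1. This is done in Section 2. In Section 3 we show that the theorem contains the Hahn–Banach theorem, and we compare the argument with earlier ones. The closest of these is the method of minimal sublinear functionals of König [2] and Simons [8, 9], from which we borrow the idea of showing that a minimal function is linear.

## 2 Strong Duality in Vector Spaces

We adopt the setting of [3]. Let $S$ be a nonempty set, with no further structure, and let $f:S\to\mathbb R\cup\{+\infty\}$. The primal problem is

$$(P)\qquad \inf\ f(x)\quad\text{subject to } x\in S.$$

Fix a perturbation function $F:S\times Y\to\overline{\mathbb R}$, that is, a function with $F(\cdot,0)=f$. Its Lagrangian and its value function are

$$L(x,\psi):=\inf_{y\in Y}\{F(x,y)-\psi(y)\},\qquad v(y):=\inf_{x\in S}F(x,y),$$

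where $x\in S$, $\psi\in Y'$ and $y\in Y$. Both may take the values $\pm\infty$. The algebraic dual problem is

$$(AD)\qquad \sup\ \inf_{x\in S}L(x,\psi)\quad\text{subject to }\psi\in Y'.$$

We denote the optimal values by $\inf(P)$ and $\sup(AD)$, and write $\max(AD)$ when the latter is attained. Exchanging two infima and then taking $y=0$ gives, for every $\psi\in Y'$,

$$\inf_{x\in S}L(x,\psi)=\inf_{y\in Y}\{v(y)-\psi(y)\}\le v(0)=\inf(P).\tag{4}$$

Put $\operatorname{dom}F:=\{(x,y):F(x,y)<+\infty\}$. Its projection on $Y$ is $\operatorname{dom}v$, so the constraint qualification of [3] reads

(CQ) *$\mathbb R_+(\operatorname{proj}_Y\operatorname{dom}F)=\mathbb R_+\operatorname{dom}v$ is a linear subspace of $Y$.*

**Theorem 1** (Luc and Volle [3]) *If $v$ is convex and (CQ) is satisfied, then*
$$-\infty\le\inf(P)=\max(AD)<+\infty.$$
*Equivalently, some $\psi\in Y'$ satisfies $\inf(P)=\inf_{x\in S}L(x,\psi)\in[-\infty,+\infty)$.*

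*Proof* By (CQ) there is a point $y\in\operatorname{dom}v$, and $-y=\lambda z$ for some $\lambda\ge0$ and $z\in\operatorname{dom}v$. By convexity, $0=(y+\lambda z)/(1+\lambda)\in\operatorname{dom}v$, that is, $\inf(P)<+\infty$.

It remains to find $\psi$ giving equality in (4). If $v(0)=-\infty$, every $\psi$ does. Otherwise Lemma 1, applied to $h=v-v(0)$, provides $\psi\in Y'$ with $v-\psi\ge v(0)$ on $Y$, which is the reverse inequality. □

*Remark 1* Let $h:Y\to\overline{\mathbb R}$ be convex, with $h(a)\ne-\infty$ and $\mathbb R_+(\operatorname{dom}h-a)$ a linear subspace. Take for $S$ a singleton and set $F(x,y)=h(a+y)$. Theorem 1 shows that $h(a)$ is finite and that $h(a+y)\ge h(a)+\psi(y)$ for some $\psi\in Y'$ and all $y\in Y$. This recovers the subdifferentiability criterion [3, Lemma 3].

## 3 Relation to the Hahn–Banach Theorem

Theorem 1 contains the Hahn–Banach theorem, even in the form with a convex majorant. A proof of Theorem 1 that quotes Hahn–Banach therefore quotes a special case of what is to be proved.

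**Corollary 1** *Let $\sigma:Y\to\mathbb R$ be convex, let $M\subset Y$ be a linear subspace, and let $\ell\in M'$ satisfy $\ell\le\sigma$ on $M$. Then $\ell$ has an extension $\psi\in Y'$ with $\psi\le\sigma$ on $Y$.*

*Proof* Take $S=M$ and $F(x,y)=\sigma(x+y)-\ell(x)$. Since $F$ is convex on $M\times Y$, so is its partial infimum $v$ on $Y$. Condition (CQ) holds because $F$ is real valued, and $\inf(P)\ge0$ by hypothesis. Theorem 1 gives $\psi\in Y'$ with
$$\sigma(x+y)-\ell(x)-\psi(y)\ge0\qquad\text{for all }x\in M,\ y\in Y.$$
The choice $x=0$ gives $\psi\le\sigma$. The choice $y=-x$ shows that the linear functional $\psi-\ell$ is bounded below on $M$, so it vanishes there. □

*Remark 2* The passage from Lemma 1 to Theorem 1 is the usual one in perturbational duality, so proofs of the theorem differ only in how they produce the linear minorant. The earlier routes known to us are the following, with $h$ and $W$ as in Lemma 1.

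a) *Separation.* Luc and Volle [3] first show that $h$ is proper and that its epigraph has a nonempty intrinsic core, using a finite dimensional result on relative interiors. They then quote a proper separation theorem and exclude a vertical hyperplane.

b) *Extension by one dimension.* One applies Zorn's lemma to linear minorants defined on subspaces of $W$; see [5, Theorem III.5] for a real valued convex majorant. The extension step compares two families of difference quotients, selects a real number between them, and checks the new minorant for both signs of the new coordinate. When $h$ takes infinite values, one must also prove that the two bounds are finite.

c) *Reduction to a sublinear functional.* One shows that the directional derivative
$$D(y):=\inf_{t>0}h(ty)/t\tag{5}$$
is finite and sublinear on $W$, and applies the Hahn–Banach theorem; see [12, Theorem 2.1.13] and, for real valued $h$, [11, Remark 4.2]. Hahn–Banach is in turn proved as in b), or with cones [1], or with minimal sublinear functionals [2, 8, 9, 10]. In the last method one takes a minimal sublinear $p\le D$ on $W$ and introduces, for $z\in W$,
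$$p_z(y):=\inf_{\lambda\ge0}\{p(y+\lambda z)-\lambda p(z)\}.\tag{6}$$
After checking that $p_z$ is finite, positively homogeneous and subadditive, one obtains $p_z=p$ from minimality and deduces that $p$ is linear.

*Remark 3* Lemma 1 follows the plan of route c), but dispenses with both (5) and (6). Formula (5) is an infimum of dilations $h(t\,\cdot)/t$, and (6) is an infimum of translations $p(\cdot+\lambda z)-p(\lambda z)$. These infima, and the verifications attached to them, serve to produce functions that are sublinear. A single translation does not preserve sublinearity, as $y\mapsto|y+1|-1$ shows on the real line. It does preserve convexity and the value $0$ at the origin, and so does a dilation. In the larger class of convex functions vanishing at the origin, minimality can therefore be applied directly to each dilation and each translation.

Working with convex rather than sublinear functions is not new in itself. It is the setting of Rodé's abstract Hahn–Banach theorem [6] and of related support theorems; see Olbryś and Páles [4]. The ordinary sublinear theory is presented, for instance, in [7, Chapter 3]. Our contribution is the two-step use of (2) in Lemma 1. We have not found it in the literature, although an argument this elementary may have been noticed before.

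## 4 Conclusion

When the value function is convex and (CQ) holds, strong algebraic duality follows from one observation: a minimal convex function vanishing at the origin coincides with its dilations, and with its translations by points where it is finite. Lemma 1 and the proof of Theorem 1 together form a complete proof from Zorn's lemma and linear algebra. Each of the two steps needs a single inequality, namely (1) for dilations and (3) for translations. The Hahn–Banach theorem is obtained as a corollary.
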